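\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Batch sojourn times with general service]{Exact tail asymptotics for the departure times of a batch in an $M^{[X]}/G/1$ Processor Sharing queue with exponentially tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the sojourn time $\Omega$ of a batch in the stationary $M^{[X]}/G/1$ Processor Sharing queue. We assume that the work brought by a batch satisfies a Cram\'er condition and that service times are non-arithmetic with a finite exponential decay rate. For every $k$, we obtain the exact asymptotics of the probability that at least $k$ jobs of a batch are still present after a long time $x$. When batches of $k$ or more jobs occur, this probability equals $\exp(-\gamma x-(k^{2/3}\beta+o(1))x^{1/3})$ with explicit $\gamma$ and $\beta$. We deduce that $\P(\Omega>x)\sim\E(B)\P(\omega>x)$, where $B$ is the batch size and $\omega$ the sojourn time of a job, and we give an equivalent for the difference between the two sides. For geometric batches and exponential service times all constants are computed in closed form, which corrects the prefactor given by Guillemin, Simonian, Nasri and Quintuna Rodriguez.
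\end{abstract}

\maketitle

\section{Introduction}

We consider a server of unit capacity, at which batches of jobs arrive as a Poisson process with rate $\rho$. A batch contains $B\geq1$ jobs. Their service times $S_1,\dots,S_B$ are independent copies of a random variable $S>0$, independent of $B$, and we set $W=S_1+\dots+S_B$. The discipline is Processor Sharing (PS). We refer to this system, always taken in its stationary regime, as the $M^{[X]}/G/1$-PS queue.

For single arrivals and exponential service times, the tail of the sojourn time has the form $Cx^{-5/6}\exp(-\gamma x-\beta x^{1/3})$. This follows from results of Pollaczek and Flatto on service in random order \cite{BBMN,Flatto,Pollaczek}. Logarithmic asymptotics for more general light-tailed queues are due to Mandjes and Zwart \cite{MZ}. Zhen and Knessl \cite{ZK} derived refined expansions for the $M/G/1$-PS queue from its explicit Laplace transform. With batch arrivals and general service times, mean sojourn times are studied in \cite{AAB,KMR}, and Grishechkin \cite{Gri} represented the system as a branching process. We know of no exact tail asymptotics in that setting.

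Let $\omega_1,\dots,\omega_B$ be the sojourn times of the jobs of a tagged batch, and let
$$
\Omega=\max_{1\le i\le B}\omega_i,\qquad N_x=\#\{i:\omega_i>x\}.
$$
The variable $\Omega$ models the execution time of a request split into parallel tasks \cite{ITC}. The event $\{N_x\ge k\}$ means that the $k$-th last task misses the deadline $x$. The sojourn time $\omega$ of an arbitrary job has distribution given by
\begin{equation}\label{defomega}
\E(B)\,\P(\omega>x)=\E(N_x).
\end{equation}

We call \emph{geometric case} the case where $S$ is exponential with unit mean and $\P(B=b)=(1-q)q^{b-1}$, with $q>0$ and $\rho+q<1$. In that case, set
\begin{equation}\label{geopar}
r=\sqrt{\rho(1-q)},\quad \zeta_0=\frac{\sqrt\rho}{\sqrt{1-q}-\sqrt\rho},\quad \gamma=(\sqrt{1-q}-\sqrt\rho)^2,\quad \beta=3\Big(\frac{\pi^2r}4\Big)^{\frac13}.
\end{equation}
It is shown in \cite{GQS} that
\begin{equation}\label{GQS}
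\P(\omega>x)\sim\frac{2^{2/3}(1-\rho-q)(1-q)}{\sqrt3\,\gamma^2}\,e^{1+2\zeta_0}\Big(\frac{\pi}{rx}\Big)^{\frac56}e^{-\gamma x-\beta x^{1/3}}.
\end{equation}
The work closest to ours is that of Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ}. Starting from the Laplace transform found in \cite{GSNQ0}, they state for the geometric case that $\P(\Omega>x)$ is equivalent to a constant multiple of \eqref{GQS}.

We replace both distributional assumptions by the following conditions.
\begin{itemize}
\item[(H1)] There are $\theta'>\theta>0$ such that $\rho\,\E(We^{\theta W})=1$ and $\E(e^{\theta'W})<\infty$.
\item[(H2)] $S$ is non-arithmetic, and $-y^{-1}\log\P(S>y)\to\mu<\infty$ as $y\to\infty$.
\end{itemize}
They imply that $\rho\,\E(W)<1$ and $\mu>\theta$. They hold, for instance, for every stable queue with phase-type or gamma service times and bounded, geometric or shifted Poisson batch sizes.

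Our main result (Theorem~\ref{main}) gives, under (H1) and (H2), an exact equivalent of $\P(N_x\ge k)$ for every $k$ such that $\P(B\ge k)>0$. If in addition $\P(S>y)\sim Ay^\nu e^{-\mu y}$, it reads
$$
\P(N_x\ge k)\sim \mathrm{const}\cdot x^{\frac{k\nu}3-\frac56}\exp\big(-\gamma x-k^{2/3}\beta x^{1/3}\big),
$$
with explicit $\gamma$ and $\beta$ that extend \eqref{geopar}. For $B=1$, the exponents agree with those of \cite{ZK}. Under (H1), (H2) and $\P(B\ge2)>0$, the theorem also yields
$$
\frac{\P(\Omega>x)}{\P(\omega>x)}=\E(B)-\exp\Big(-\big((2^{2/3}-1)\beta+o(1)\big)x^{1/3}\Big).
$$
The limiting ratio is thus the mean batch size. In the geometric case, this shows that the prefactor in \cite{GSNQ} is too large; see the end of Section~\ref{inversion}.

The proof uses no closed-form transform. The transform is governed by a nonlinear Volterra equation whose two constant solutions merge at the critical value of the Laplace variable. For complex values close to the critical one, we follow the slow passage of the solution near this double root. The device is analogous to the perturbed Fatou coordinates of complex dynamics \cite{Shi} and to the analysis of tree heights in \cite{FO}.

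Section~\ref{prelim} establishes the limiting form of the transform. In Section~\ref{inversion}, we invert it and prove the main result. Section~\ref{conclusion} concludes, and the longer proofs are given in the appendices.

\section{Preliminary results}\label{prelim}

We assume (H1) and (H2) throughout. The letters $C$ and $c'$ denote positive constants whose values may change. For a function $X$ of a batch, write $\hE(X)=\rho\,\E(e^{\theta W}X)$, so that $\hE(W)=1$. Define the positive constants
\begin{equation}\label{constants}
\gamma=\theta-\rho\big(\E(e^{\theta W})-1\big),\quad \ell=\frac12\hE\Big(\sum_{i=1}^BS_i^2\Big),\quad \alpha=\frac{2\ell}{\hE(W^2)},\quad \chi=\alpha\ell .
\end{equation}

The \emph{profile} of a set of jobs is the function which gives, for $u\ge0$, the number of jobs with residual service time larger than $u$. The profile of a fresh batch is denoted by $n$. Thus $n\le B$, $\int n=W$, and $n$ vanishes beyond $W$. We write $n*h(y)=\int_0^\infty n(u)h(y-u)\,du$.

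We use the branching representation of \cite{Gri}. Let \emph{virtual time} run at the service rate of an individual job, and attribute each arriving batch to a job chosen uniformly among those present. In virtual time, jobs evolve independently: each lives for its service time and produces batches at rate $\rho$.

Let $T(y)$ be the total service delivered up to virtual time $y$. It is the real time at which virtual time $y$ is reached, unless the system empties before. Write $\mathcal A(y)$ for $T(y)$ when the initial population is one fresh batch. For an initial profile $n_0$, we have
\begin{equation}\label{compound}
T(y)=\int_0^yn_0(u)\,du+\sum_j\mathcal A_j(y-u_j),
\end{equation}
where $(u_j)$ is a Poisson process on $[0,y]$ with intensity $\rho\,n_0(u)$ and the $\mathcal A_j$ are independent copies of $\mathcal A$. We use \eqref{compound} to define $T(y)$ for any bounded function $n_0\geq0$. Set $h_s(y)=s+\rho(\E (e^{s\mathcal A(y)})-1)$ for $y\ge0$, and $h_s(y)=0$ for $y<0$.

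\begin{lemma}\label{branching}
For $s>0$, the function $h_s$ is nondecreasing and is the smallest $[0,\infty]$-valued solution to
\begin{equation}\label{volterra}
h(y)=s+\rho\big(\E(e^{n*h(y)})-1\big)\quad(y\ge0),\qquad h(y)=0\quad(y<0).
\end{equation}
If $\Re s>0$ and $h_{\Re s}(y)<\infty$, then on $[0,y]$ the function $h_s$ solves \eqref{volterra} and satisfies $\Re h_s\le h_{\Re s}$. Moreover, $\E(e^{sT(y)})=e^{n_0*h_s(y)}$ for deterministic $n_0$.
\end{lemma}

\begin{proof}
The last identity is the exponential formula for the Poisson sum \eqref{compound}. Taking $n_0=n$ and averaging gives \eqref{volterra}. Counting only the service received by the first $j$ generations, $j=0,1,\dots$, produces the successive iterates of \eqref{volterra} started from $0$. Minimality follows by monotone convergence. The other assertions are clear from the definition of $h_s$.
\end{proof}

Put $s=\gamma+z$, $z=\chi\eps^2$ and $w=h-\theta$. Equation \eqref{volterra} becomes
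\begin{equation}\label{eqw}
w(y)=z+\hE\big(e^{n*w(y)}-1\big)\quad(y\ge0),\qquad w(y)=-\theta\quad(y<0).
\end{equation}
We consider it for complex $z$, and write $w_z$ when the parameter has to be specified.

The kernel $K(u)=\hE(n(u))$ is a bounded, exponentially decaying probability density with mean $\ell$. For such a density, the key renewal theorem holds with an exponentially small error when applied to an exponentially decaying function \cite[Theorem VII.2.10]{Asm}. Applying it to $K$ itself gives $\sum_{j\ge1}K^{*j}=1/\ell+R_0$ on $[0,\infty)$, where $R_0$ decays exponentially. Let $V$ be the stationary workload. We fix $c>0$ so small that
\begin{equation}\label{choicec}
|R_0(u)|\le Ce^{-10cu},\qquad \hE(B^ke^{10cW})<\infty\ \text{ for all }k,\qquad \E(e^{(\theta+c)V})<\infty .
\end{equation}
The second condition holds if $\theta+10c<\theta'$, because $\E(e^{(\theta+10c)S})$ is then inside the disk of convergence of the generating function of $B$. The third holds for small $c$ by the Pollaczek--Khinchine formula, since $\gamma>0$.

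We say that $w_z$ is \emph{admissible} on $[0,y]$ if \eqref{eqw} has a solution there with $\Re w\le c$. For two functions with real parts at most $2c$, the right-hand sides of \eqref{eqw} differ by at most $\hE(Be^{2cW})\int_0^y|w-\tilde w|$. By Picard iteration and Gronwall's lemma, an admissible solution is therefore unique, extends slightly beyond $y$, and depends analytically on $z$. Admissible solutions are bounded and Lipschitz on $[0,y]$, uniformly in $y$ and $|z|\le1$, since $n*w$ has Lipschitz constant $2B\sup|w|$.

Suppose that $z\ge0$ and that $w_z$ is admissible on $[0,y]$. Then $w_z+\theta$ is real and continuous on $[0,y]$, starts from $s>0$, and by \eqref{volterra} cannot reach $0$. It thus dominates $h_s$. By Lemma~\ref{branching} and uniqueness,
\begin{equation}\label{identify}
w_{z+i\tau}=h_{\gamma+z+i\tau}-\theta\quad\text{is admissible on $[0,y]$ for all real }\tau .
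\end{equation}

The next lemma, proved in Appendix~\ref{appA}, reduces \eqref{eqw} to a perturbed Riccati equation.

\begin{lemma}\label{riccati}
There are $\delta,y_0>0$ and real numbers $a,a'$ with the following property. For small complex $\eps$, one can associate with $w$ a $C^1$ function $U$, which depends continuously on $\eps$ and is real for real $\eps$. Set $d=|\eps|+|U|$. As long as $d\le\delta$ on $[y_0,y]$, the function $w$ is admissible on $[0,y]$, and uniformly on $[y_0,y]$
\begin{equation}\label{ode}
U'=(\eps^2+U^2)(1+aU)+O(d^4),\qquad w=\alpha U+a'U^2+O(|\eps|^2+d^3).
\end{equation}
For $\eps=0$, the function $U=U_0$ satisfies $-\delta/2\le U_0<0$ on $[y_0,\infty)$ and tends to $0$.
\end{lemma}

Thus $U(y)$ is close to $-\eps\cot(\eps y)$, which has a pole at $y=\pi/\eps$. The natural variable is the distance $t=\pi/\eps-y$ to this pole. The following bounds are proved in Appendix~\ref{appB}.

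\begin{lemma}\label{bounds}
There is $t_0>0$ such that the following holds with $\Sigma=\{t:|t|\ge t_0,\ |\arg t|\le3\pi/4\}$.
\begin{enumerate}
\item[(i)] If $y$ is large, $t\in\Sigma$, $|t|\le y/4$ and $\eps=\pi/(y+t)$, then $w$ is admissible on $[0,y]$ and $|\exp\int_0^yw|\le C|t|^{-\alpha}$.
\item[(ii)] Fix $\eta\in(0,1)$. If $\eps$ is small, $\eta\le|\arg\eps|\le\pi/2$ and $|\eps|y\ge\eta$, then $w$ is admissible on $[0,y]$ and $|\exp\int_0^yw|\le C|\eps|^{\alpha}e^{-c'|\eps|y}$.
\end{enumerate}
\end{lemma}

Near the pole the solution has a limit, as shown in Appendix~\ref{appC}.

\begin{lemma}\label{limit}
There is a unique bounded continuous function $f\le c$ on $[t_0,\infty)$ such that
\begin{equation}\label{deff}
f(t)=\hE\Big(e^{\int_0^\infty n(u)f(t+u)du}-1\Big),\qquad \lim_{t\to\infty}\Big(\frac{\alpha}{f(t)}-\frac{\alpha}{w_0(t)}-2t\Big)=0 .
\end{equation}
For $t\ge t_0$ and $\eps\downarrow0$, we have $w(\pi/\eps-t)\to f(t)$ and
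$$
\int_0^{\pi/\eps-t}w\ \longrightarrow\ G(t):=\lim_{u\to\infty}\Big(\int_0^uw_0+\int_t^uf\Big)\in\mathbb R.
$$
\end{lemma}

From now on, the initial profile is $\kappa+n_0$. Here $\kappa>0$ is a real number, which counts permanent jobs when it is an integer. The \emph{background} $n_0$ is a random profile, independent of future arrivals, whose work $V_0=\int n_0$ satisfies $\E(e^{(\theta+c)V_0})<\infty$. When $w_z$ is admissible on $[0,y]$, set
\begin{equation}\label{defLambda}
\Lambda_y(z)=\exp\Big(\kappa\int_0^yw_z\Big)\,\E\big(e^{\theta V_0+n_0*w_z(y)}\big).
\end{equation}
The second factor is bounded by $\E(e^{(\theta+c)V_0})$. If $\Re z\ge0$ and $w_{\Re z}$ is admissible on $[0,y]$, then \eqref{identify} gives
\begin{equation}\label{transform}
\E\big(e^{(\gamma+z)T(y)}\big)=e^{\kappa\theta y}\Lambda_y(z).
\end{equation}

\begin{theorem}\label{thtransform}
Assume \textup{(H1)} and \textup{(H2)}, and let $z_y(t)=\pi^2\chi/(y+t)^2$. For large $y$, we have $|\Lambda_y(z_y(t))|\le C|t|^{-\kappa\alpha}$ for $t\in\Sigma$ with $|t|\le y/4$. As $y\to\infty$, $\Lambda_y(z_y(t))$ converges locally uniformly in the interior of $\Sigma$ to an analytic function $H$. For real $t>t_0$,
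$$
H(t)=e^{\kappa G(t)}\,\E\Big(e^{\theta V_0+\int_0^\infty n_0(u)f(t+u)du}\Big).
$$
\end{theorem}

\begin{proof}
The bound follows from Lemma~\ref{bounds}(i). Convergence for real $t$ follows from Lemma~\ref{limit} and dominated convergence. Vitali's theorem extends it to complex $t$.
\end{proof}

\section{Laplace transform inversion}\label{inversion}

\subsection{Main result}

Let $t_1=2t_0$, and let $\Gamma$ be the union of the two half-lines $t_1+e^{\pm2i\pi/3}\mathbb R_+$, oriented upwards. For $\xi>0$, define
\begin{equation}\label{defPhi}
\Phi(\xi)=\frac1{2i\pi}\int_\Gamma e^{\xi t}H(t)\,dt .
\end{equation}
Since $H(t)=O(|t|^{-\kappa\alpha})$, the function $\Phi$ is analytic on $(0,\infty)$ and integrable near $0$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $H(t)$ for $t>t_1$.

Let $b_k=\E\binom Bk$. If $b_k>0$, let $B^{(k)}$ have distribution $\P(B^{(k)}=b)=\binom bk\P(B=b)/b_k$. We write $H_k$ and $\Phi_k$ for $H$ and $\Phi$ when $\kappa=k$ and the background consists of the stationary population together with $B^{(k)}-k$ fresh jobs, independent of it. Finally, let $Y_k=\min(S_1,\dots,S_k)$ and
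\begin{gather*}
\xi_k=k(\mu-\theta),\qquad u_k=\Big(\frac{2\pi^2\chi}{\xi_k}\Big)^{\frac13},\qquad \beta=3\Big(\frac{\pi^2\chi(\mu-\theta)^2}{4}\Big)^{\frac13},\\
\mathcal C_k=\frac{b_k\,\xi_k\,\Phi_k(\xi_k)}{\gamma},\qquad
\mathcal D_k(x)=\frac{e^{-\gamma x}}{x}\,\E\exp\Big(k\theta Y_k-\frac{\pi^2\chi x}{Y_k^2}\Big).
\end{gather*}

\begin{theorem}\label{main}
Assume \textup{(H1)} and \textup{(H2)}, and let $k\geq1$ satisfy $\P(B\ge k)>0$. Then $0<\mathcal C_k<\infty$, and the following holds as $x\to\infty$.
\begin{enumerate}
\item[(a)] We have
$$
\P(N_x\ge k)\sim\mathcal C_k\mathcal D_k(x),\qquad \log\mathcal D_k(x)=-\gamma x-(k^{2/3}\beta+o(1))x^{1/3}.
$$
\item[(b)] We have $\P(\Omega>x)\sim\E(B)\,\P(\omega>x)\sim\mathcal C_1\mathcal D_1(x)$. If $\P(B\ge2)>0$, then
$$
\E(B)\,\P(\omega>x)-\P(\Omega>x)\sim\mathcal C_2\mathcal D_2(x).
$$
\item[(c)] If moreover $\P(S>y)\sim Ay^\nu e^{-\mu y}$ with $A>0$ and $\nu\in\mathbb R$, then
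$$
\mathcal D_k(x)\sim k\mu A^ku_k^{k\nu}\sqrt{\frac{2\pi u_k}{3\xi_k}}\;x^{\frac{k\nu}3-\frac56}\exp\big(-\gamma x-k^{2/3}\beta x^{1/3}\big).
$$
\end{enumerate}
\end{theorem}

In the geometric case, the constants can be evaluated. This is done in Appendix~\ref{appE}.

\begin{corollary}\label{geometric}
In the geometric case, with the notation \eqref{geopar}, we have for every $k\ge1$
\begin{multline*}
\P(N_x\ge k)\sim\frac{2^{2/3}(1-\rho-q)}{\sqrt3\,\gamma^2}\,k^{\frac43}\Big(\frac qr\Big)^{k-1}e^{k(1+\zeta_0)}\Big(\sum_{j\ge k-1}\frac{(k\zeta_0)^j}{j!}\Big)\\
\times\Big(\frac\pi{rx}\Big)^{\frac56}\exp\big(-\gamma x-k^{2/3}\beta x^{1/3}\big).
\end{multline*}
\end{corollary}

\subsection{Asymptotic behavior of the inverse transform}

The proof of Theorem~\ref{main} uses two lemmas. The first one, proved in Appendix~\ref{appD}, gives the tail of $T(y)$ at levels of order $y^3$.

\begin{lemma}\label{local}
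For every $\kappa>0$ and every background, $\Phi$ is strictly positive on $(0,\infty)$. If $x,y\to\infty$ and $2\pi^2\chi x/y^3\to\xi\in(0,\infty)$, then
\begin{equation}\label{eqlocal}
\P(T(y)>x)=\frac{\xi\Phi(\xi)+o(1)}{\gamma x}\exp\Big(\kappa\theta y-\gamma x-\frac{\pi^2\chi x}{y^2}\Big).
\end{equation}
\end{lemma}

The second one locates the service times that matter. Let $Q_k(u)=\xi_ku+\pi^2\chi/u^2$ for $u>0$. This function has a unique minimum at $u_k$, with $Q_k(u_k)=k^{2/3}\beta$ and $Q_k''(u_k)=3\xi_k/u_k$.

\begin{lemma}\label{laplace}
For every $y^*\ge0$ and every interval $I\subset(0,\infty)$ with nonempty interior,
$$
\lim_{x\to\infty}x^{-1/3}\log\E\Big(e^{k\theta Y_k-\pi^2\chi x/(Y_k+y^*)^2};\ Y_k\in x^{1/3}I\Big)=-\inf_IQ_k .
$$
\end{lemma}

\begin{proof}
For $0<u<u'$, (H2) gives $\P(u<x^{-1/3}Y_k\le u')=\exp(-(k\mu u+o(1))x^{1/3})$. The result follows for intervals bounded away from $0$ and $\infty$ by cutting them into short pieces. The range $Y_k\le\eta x^{1/3}$ contributes at most $\exp((k\theta\eta-\pi^2\chi/\eta^2+o(1))x^{1/3})$. Since $\mu>\theta$, the range $Y_k>x^{1/3}/\eta$ contributes at most $\exp(-(\xi_k/\eta+o(1))x^{1/3})$. Both are negligible for small $\eta$.
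\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Consider the binomial moments $\mathcal I_k(x)=\E\binom{N_x}k$. The tagged batch sees the stationary population, because arrivals are Poisson. Select $k$ of its jobs and let $y$ be their smallest service time. Until virtual time $y$ they act as $k$ permanent jobs, and they are all present at time $x$ if and only if $T(y)>x$. The other service times are independent of $y$. Summing over the $\binom Bk$ selections, we obtain
$$
\mathcal I_k(x)=b_k\int_0^\infty\P(T(y)>x)\,\P(Y_k\in dy),
$$
where $T$ has $\kappa=k$ and the background used to define $\Phi_k$. This background has the required exponential moment by \eqref{choicec}.

For large $y$, apply Markov's inequality to \eqref{transform} with $z=z_y(t_0)$ and use Theorem~\ref{thtransform}. Since $T(y)$ increases with $y$, we find $y^*$ such that for all $x,y\ge0$
$$
\P(T(y)>x)\le C\exp\Big(k\theta y-\gamma x-\frac{\pi^2\chi x}{(y+y^*)^2}\Big).
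$$
Lemma~\ref{laplace} gives the estimate of $\log\mathcal D_k$ in (a). It also shows that, for each $\eta>0$, the range $|x^{-1/3}y-u_k|>\eta$ contributes $o(\mathcal D_k(x))$ to both $\mathcal I_k(x)$ and $\mathcal D_k(x)$. For $\eta<u_k$, Equation \eqref{eqlocal} holds uniformly on the remaining range with $\xi=2\pi^2\chi x/y^3$, by compactness. There $\xi$ is close to $\xi_k$ when $\eta$ is small. Letting $\eta\to0$, we get
\begin{equation}\label{moments}
\mathcal I_k(x)\sim\mathcal C_k\mathcal D_k(x),
\end{equation}
and $\mathcal C_k>0$ by Lemma~\ref{local}. In particular $\mathcal I_{k+1}(x)=o(\mathcal I_k(x))$; this is trivial if $b_{k+1}=0$.

The Bonferroni inequalities $\mathcal I_k-k\mathcal I_{k+1}\le\P(N_x\ge k)\le\mathcal I_k$ now prove (a). By \eqref{defomega}, $\E(B)\P(\omega>x)=\mathcal I_1(x)$. The difference $\mathcal I_1(x)-\P(\Omega>x)=\E((N_x-1)^+)$ lies between $\P(N_x\ge2)$ and $\mathcal I_2(x)$. This proves (b).

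For (c), an integration by parts gives
$$
xe^{\gamma x}\mathcal D_k(x)=\int_0^\infty\P(S>y)^k\Big(k\theta+\frac{2\pi^2\chi x}{y^3}\Big)e^{k\theta y-\pi^2\chi x/y^2}dy .
$$
Set $y=ux^{1/3}$ and apply Laplace's method with the phase $x^{1/3}Q_k(u)$. The factor in parentheses equals $k\mu$ at $u=u_k$, and (c) follows. \qed

\medskip

Let us finally compare with \cite[Theorem 2]{GSNQ}. For $k=1$, Corollary~\ref{geometric} gives the right-hand side of \eqref{GQS} divided by $1-q$. Together with (b), it thus reproves \eqref{GQS}.

The prefactor in \cite{GSNQ} is a positive multiple of a sum $\eta_q^{(1)}+\eta_q^{(2)}+\eta_q^{(3)}$, and the term $\eta_q^{(2)}$ alone gives our constant. With $\theta=1-q-r$, the other two terms satisfy
$$
\eta_q^{(1)}>\frac{2q(\rho+q)}{\theta}e^{1+\zeta_0},\qquad -\eta_q^{(3)}=\frac{2q(\rho+q)}{\theta}\,\frac{r}{q+r}\,e^{\zeta_0+\frac r{q+r}} .
$$
Their sum is positive, so that the prefactor of \cite{GSNQ} is too large for every $q>0$. This can also be seen from \eqref{GQS} and the union bound $\P(\Omega>x)\le\E(B)\P(\omega>x)$. The order of magnitude stated in \cite{GSNQ} is correct.

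\section{Conclusion}\label{conclusion}

Under (H1) and (H2), we have obtained the exact tail of the $k$-th last departure time of a batch in the $M^{[X]}/G/1$-PS queue. All these tails have the same exponential rate and are separated by the term $k^{2/3}\beta x^{1/3}$. A batch that misses a distant deadline therefore does so, with probability tending to one, because of a single job. For dimensioning, the union bound $\E(B)\P(\omega>x)$ is both safe and asymptotically exact.

In general, the constants $\mathcal C_k$ are defined through \eqref{deff} and \eqref{defPhi} rather than in closed form. Service times with heavy or superexponential tails, including bounded ones, are not covered.

\appendix

\section{Proof of Lemma~\ref{riccati}}\label{appA}

\emph{The linear part.} On the real line, define
$$
g=w-K*w,\qquad m(y)=\frac1\ell\int_0^\infty w(y-u)\int_u^\infty K(v)\,dv\,du .
$$
Thus $m(y)$ is an average of the past values of $w$. For $y<0$ we have $g=0$ and $m=-\theta$, while
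\begin{equation}\label{eqg}
g(y)=z+\hE\big(e^{n*w(y)}-1-n*w(y)\big),\qquad y\ge0 .
\end{equation}
Differentiating $m$, and solving the renewal equation $h=g+K*h$ for $h=w+\theta$, we get
\begin{equation}\label{eqm}
\ell m'=g,\qquad w=m+g+R_0*g .
\end{equation}

\emph{The case $z=0$.} The function $\theta\mathbf 1_{[0,\infty)}$ is a supersolution of \eqref{volterra} for $s=\gamma$. Hence $w_0=h_\gamma-\theta$ is nonpositive and nondecreasing. It never vanishes, by \eqref{eqw} and because $S$ is unbounded. Its limit $l$ satisfies $l=\hE(e^{lW}-1)$, so that $l=0$ by strict convexity.

Let $e_0=|w_0(y)|$, $e_1=|w_0(y-1)|$ and $W_1=\int_1^\infty n$. Then $n*|w_0|(y)\ge X:=We_0+W_1(e_1-e_0)$, and $0\le X\le We_1$. Therefore
$$
e_0\ge\hE(1-e^{-X})\ge e_0+\hE(W_1)(e_1-e_0)-\tfrac12\hE(W^2)e_1^2 .
$$
Since $\hE(W_1)>0$, it follows that $e_0/e_1\to1$ as $y\to\infty$. There is thus $C_0\ge1$ such that $|w_0(y-u)|\le C_0e^{cu}|w_0(y)|$ for all real $y$ and $u\ge0$. By averaging, the function $m_0$ associated with $w_0$ satisfies the same bound. Moreover $m_0\le w_0<0$, and $m_0$ increases to $0$.

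\emph{An a priori bound.} Let $D=|\eps|+|m|$. Consider the properties
\begin{equation}\label{apriori}
|w(v)|\le2D(v),\qquad \Re w(v)\le c,\qquad D(v-u)\le2C_0e^{cu}D(v)\quad(u\ge0).
\end{equation}
If they hold for all $v\le y$, then $|n*w|\le4C_0We^{cW}D$ and $\Re(n*w)\le cW$ on $(-\infty,y]$. By \eqref{eqg}, we then have on the same interval
\begin{equation}\label{gbound}
|g|\le C_1D^2,\qquad C_1=\chi+8C_0^2\,\hE(W^2e^{3cW}).
\end{equation}

Conversely, suppose that \eqref{apriori} holds for $v\le y_0$, and that $|g|\le2C_1D^2$ and $D\le\delta_1$ on $[y_0,y]$. If $\delta_1$ is small, \eqref{eqm} gives $|D'|\le cD$ almost everywhere on $[y_0,y]$. The third property then extends up to $y$. By \eqref{eqm} and \eqref{choicec}, we next get $|w-m|\le CD^2\le D$ on $[y_0,y]$, so that $|w|\le2D\le c$ there. Hence \eqref{apriori}, and with it the stronger bound \eqref{gbound}, holds up to $y$. The choice of $\delta_1$ does not depend on $y_0$.

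Take any $y_0>0$ with $|m_0(y_0)|\le\delta_1/2$. For small $\eps$, \eqref{apriori} holds for $v\le y_0$, by continuity in $z$ and the case $z=0$. By continuity in $y$, the solution then exists and satisfies \eqref{apriori} and \eqref{gbound} as long as $D\le\delta_1$ on $[y_0,y]$.

\emph{Expansion.} Functions without an argument are now evaluated at $y$. By \eqref{eqm},
\begin{equation}\label{past}
w(y-u)=m-\frac1\ell\int_0^ug(y-v)\,dv+g(y-u)+R_0*g(y-u).
\end{equation}
Since $g(y-u)=O(e^{2cu}D^2)$, both $w(y-u)$ and $m(y-u)$ equal $m+O(e^{2cu}D^2)$. Hence $n*w=Wm+O(e^{3cW}D^2)$, and Taylor's formula in \eqref{eqg} gives
$$
g=g_0+O(D^3),\qquad g_0=z+\ell m^2/\alpha .
$$
This estimate is trivially true for negative arguments, where $D\ge\theta$. It follows that $g(y-u)=g_0+O(e^{3cu}D^3)$. Substituting in \eqref{past}, with $\bar R=1+\int R_0$, we obtain
\begin{equation}\label{past2}
w(y-u)=m+(\bar R-u/\ell)\,g_0+O(e^{3cu}D^3).
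\end{equation}
Thus $n*w=Wm+W'g_0+O(e^{4cW}D^3)$, where $W'=\int n(u)(\bar R-u/\ell)\,du$. We expand \eqref{eqg} one order further; all remainders are integrable by \eqref{choicec}. Using $m^2=\alpha(g_0-z)/\ell$, we find real constants $a_1,a_2$ such that
$$
g=g_0+\hE(WW')\,mg_0+\tfrac16\hE(W^3)m^3+O(D^4)=g_0(1+a_1m)+a_2mz+O(D^4).
$$

Set $U=m/\alpha+\alpha a_2\eps^2/2$. Then $d$ and $D$ are comparable, $U'=g/\chi$, and $\chi(\eps^2+U^2)=g_0+a_2mz+O(|\eps|^4)$. This gives the first relation in \eqref{ode} with $a=\alpha a_1$. The second one is \eqref{past2} at $u=0$, with $a'=\chi\bar R$. It remains to choose $\delta$ so that $d\le\delta$ implies $D\le\delta_1$, and then $y_0$ so large that also $|m_0(y_0)|\le\alpha\delta/2$.

\section{Proof of Lemma~\ref{bounds}}\label{appB}

Let $\psi(v)=\sin(\eps v)/\eps$, with $\psi(v)=v$ if $\eps=0$. We introduce a phase $\varphi=\varphi(v)$ through $U=-\psi'(\varphi)/\psi(\varphi)$. Then
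$$
\eps^2+U^2=\psi(\varphi)^{-2},\qquad \varphi'=\psi(\varphi)^2U',\qquad \frac{d}{dv}\log\psi(\varphi)=-U\varphi' .
$$
Define
$$
J_1(v)=\varphi-v+a\log\psi(\varphi),\qquad J_2(v)=\int_0^vw+\alpha\log\psi(\varphi).
$$
We have $J_1'=(1-aU)\varphi'-1$ and $J_2'=w-\alpha U\varphi'$. Wherever Lemma~\ref{riccati} applies and $d=O(|\psi(\varphi)|^{-1})$, it gives
\begin{equation}\label{Jprime}
\varphi'=1+aU+O(|\psi(\varphi)|^{-2}),\qquad J_1',\,J_2'=O(|\psi(\varphi)|^{-2}).
\end{equation}

For $\eps=0$, we have $\varphi=-1/U_0\to\infty$, and \eqref{Jprime} shows that $\varphi\sim v$. Hence $J_1$ and $J_2$ have finite limits $\lambda_1$ and $\lambda_2$. By \eqref{ode}, as $v\to\infty$,
\begin{equation}\label{entry}
\frac\alpha{w_0(v)}=-v+a\log v-\lambda_1-\frac{a'}\alpha+o(1),\qquad \int_0^vw_0=\lambda_2-\alpha\log v+o(1).
\end{equation}

\emph{Claim.} For each $L\ge1$ there is $t_0\geq y_0$ with the following property. Suppose that $\eps$ is small, $y\ge t_0$, and
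\begin{equation}\label{hyp}
|\eps|y\le L,\qquad |\psi(v)|\ge L^{-1}\min(v,\,y-v+t_0)\quad(0\le v\le y).
\end{equation}
Then $w$ is admissible on $[0,y]$, and on $[t_0,y]$ we have $d\le\delta/2$ and
\begin{equation}\label{claim}
|\varphi-v|\le C\log|\psi(v)|,\qquad |J_j'|\le C|\psi(v)|^{-2},\qquad \Big|\exp\int_0^vw\Big|\le C|\psi(v)|^{-\alpha}.
\end{equation}

In the proof of the claim, constants may depend on $L$ but not on $t_0$. We first take $t_0$ large and then $\eps$ small. By conjugation, assume $\Im\eps\ge0$. Take the continuous branch of $\log\psi(v)$ that behaves like $\log v$ at $0$. Its imaginary part is at most $L+\pi$ in modulus, because $\psi(v)=\frac i{2\eps}e^{-i\eps v}(1-e^{2i\eps v})$ and the last factor has nonnegative real part.

By continuity in $\eps$, we have $d<\delta$ on $[y_0,t_0]$. We start $\varphi$ at $t_0$ from the value $-\eps^{-1}\arctan(\eps/U(t_0))$, which is close to $-1/U_0(t_0)$. Then $|J_j(t_0)-\lambda_j|\le1$, and
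\begin{equation}\label{boot}
|\varphi-v|<\tfrac12e^{-L-1}|\psi(v)|
\end{equation}
holds at $v=t_0$. We continue $\varphi$ as long as \eqref{boot} holds.

On the disk of radius $L+1$, the functions $\sin$ and $\cos$ are bounded by $e^{L+1}$. So \eqref{boot} implies $|\eps\varphi|\le L+1$ and $|\psi(\varphi)/\psi(v)-1|\le1/2$. This fixes the branch of $\log\psi(\varphi)$ and keeps $\eps^2+U^2$ away from $0$. It also gives $d\le C/|\psi(v)|\le CL/t_0\le\delta/2$. Thus \eqref{Jprime} applies.

By \eqref{hyp}, $\int_{t_0}^y|\psi|^{-2}\le2L^2/t_0$, and hence $|J_j|\le C$. The three bounds \eqref{claim} follow. Since $|\psi(v)|\ge t_0/L$ is large, the first of them improves \eqref{boot} by a factor $2$. Therefore \eqref{boot} holds up to $y$, and the claim is proved.

\emph{Proof of} (i). For $0\le v\le y$, the point $\eps v$ lies in the right half of the disk of radius $4\pi/3$. There the only zeros of $\sin$ are $0$ and $\pi$. Hence, with absolute constants,
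$$
|\psi(v)|\asymp\min(v,|y+t-v|)\asymp\min(v,\,y-v+|t|).
$$
So \eqref{hyp} holds with an absolute constant $L$, which fixes $t_0$. Since $|\psi(y)|\asymp|t|$, assertion (i) follows from \eqref{claim}.

\emph{Proof of} (ii). Assume $\Im\eps>0$. Choose $L\ge1/\sin\eta$ so large that $|\cot\zeta+i|\le\frac14\sin\eta$ whenever $\Im\zeta\ge L\sin\eta-1$. We have $|\psi(v)|\ge\sinh(v\Im\eps)/|\eps|\ge v\sin\eta$. The claim, with its own $t_0$, thus applies on $[0,y_1]$ with $y_1=L/|\eps|$. This proves (ii) for $y\le y_1$.

By \eqref{claim}, $|\eps\varphi(y_1)-\eps y_1|\le1$ for small $\eps$. Hence $E=U-i\eps$ satisfies $|E(y_1)|\le\frac14\Im\eps$. As long as $|E|\le\frac12\Im\eps$, we have $d=O(|\eps|)$ and
$$
E'=E(2i\eps+E)+O(|\eps|^3).
$$
At $|E|=\frac12\Im\eps$, this gives $|E|'\le-\frac34(\Im\eps)^2+O(|\eps|^3)<0$. So $|E|\le\frac12\Im\eps$ on $[y_1,\infty)$. On this half-line, $w$ stays admissible and $\Re w=\alpha\Re U+O(|\eps|^2)\le-\frac\alpha4\Im\eps$. This proves (ii) for $y\ge y_1$.

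\section{Proof of Lemma~\ref{limit}}\label{appC}

Let $f_1,f_2$ be two solutions and let $\eta>0$. By \eqref{entry}, the second condition in \eqref{deff} means that
\begin{equation}\label{exit}
\alpha/f(t)=t+a\log t-\lambda_1-a'/\alpha+o(1),\qquad t\to\infty .
\end{equation}
Hence $\Delta(t)=(f_1(t+\eta)-f_2(t))^+$ vanishes for large $t$. The equation in \eqref{deff} gives $\Delta(t)\le\hE(Be^{cW})\int_t^\infty\Delta$, so that $\Delta=0$ by Gronwall's lemma. Letting $\eta\to0$ and exchanging the two solutions proves uniqueness.

Now let $\eps>0$ be small and apply \eqref{claim} with $y=\pi/\eps-t_0$. Put $v=\pi/\eps-t$. Let $\tilde o$ denote any quantity such that $\lim_{t\to\infty}\limsup_{\eps\to0}|\tilde o|=0$.

For fixed $v_1\ge t_0$, \eqref{hyp} and \eqref{claim} give $|J_j(v)-J_j(v_1)|\le C(1/v_1+1/t)$. Letting $\eps\to0$ and then $v_1\to\infty$, we obtain $J_j(v)=\lambda_j+\tilde o$. Moreover, $\psi(v)=\sin(\eps t)/\eps\to t$, so that $\log\psi(\varphi)=\log t+\tilde o$ by \eqref{claim}. Therefore
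$$
\frac\pi\eps-\varphi=t+a\log t-\lambda_1+\tilde o,\qquad \int_0^vw=\lambda_2-\alpha\log t+\tilde o .
$$
Since $1/U=\eps^{-1}\tan(\pi-\eps\varphi)$, the second relation in \eqref{ode} yields
$$
\alpha/w(v)=t+a\log t-\lambda_1-a'/\alpha+\tilde o .
$$

The functions $t\mapsto w(\pi/\eps-t)$ are uniformly bounded on $[t_0,\infty)$ and uniformly Lipschitz on $[t_0,\pi/\eps]$. The integrals $\int_0^{\pi/\eps-t_0}w$ are bounded. Any sequence $\eps\to0$ thus has a subsequence along which $w(\pi/\eps-t)$ and $\int_0^{\pi/\eps-t}w$ converge locally uniformly, say to $f(t)$ and $G(t)$.

By dominated convergence in \eqref{eqw}, $f$ solves the equation in \eqref{deff}. It satisfies \eqref{exit} by the last display, so it is the unique solution. Furthermore, $G'=-f$, and $G(t)-\int_0^tw_0\to0$ by \eqref{entry}. This gives the stated formula for $G$. The limits do not depend on the subsequence, which completes the proof.

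\section{Proof of Lemma~\ref{local}}\label{appD}

Let $z_1=z_y(t_1)$ and $s_1=\gamma+z_1$, and consider the positive measure
$$
M_y(du)=e^{-\kappa\theta y}\,u\,e^{s_1u}\,\P(T(y)\in du).
$$
Since $z_1<z_y(t_0)$, Equation \eqref{transform} shows that it is finite, with Fourier transform $\tau\mapsto\Lambda_y'(z_1+i\tau)$. The factor $u$ is introduced because $H$ need not be integrable on vertical lines, whereas $H'$ is. We estimate $\Lambda_y'(z_1+i\tau)$ for $|\tau|\le\tau_2$, where $\tau_2$ is arbitrary, in three ranges.

\emph{First range.} Write $\tau=-2\pi^2\chi\sigma/y^3$ and let $|\sigma|\le\eta y$, with $\eta$ small and fixed. Then $z_1+i\tau=z_y(t)$, where
$$
t=(y+t_1)(1+i\tau/z_1)^{-1/2}-y=t_1+i\sigma\big(1+O((1+|\sigma|)/y)\big).
$$
The bound of Theorem~\ref{thtransform} holds on the disk with center $t$ and radius $|t|/10$. By Cauchy's estimate, the quantity
$$
\frac{2\pi^2\chi}{y^3}\Lambda_y'(z_1+i\tau)=-\Big(1+\frac ty\Big)^3\frac{d}{dt}\Lambda_y(z_y(t))
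$$
is bounded by $C(1+|\sigma|)^{-1-\kappa\alpha}$. For fixed $\sigma$, it converges to $-H'(t_1+i\sigma)$.

\emph{Second range.} Let $2\pi^2\chi\eta/y^2\le|\tau|\le\tau_1$, with $\tau_1$ small and fixed. Then $z_1\le C|\tau|$, so that Lemma~\ref{bounds}(ii) applies on the disk with center $z_1+i\tau$ and radius $|\tau|/2$. Hence
$$
|\Lambda_y'(z_1+i\tau)|\le C|\tau|^{\kappa\alpha/2-1}e^{-c'y\sqrt{|\tau|}} .
$$
The integral of this bound is $O(y^{-\kappa\alpha})$.

\emph{Third range.} Let $\tau_1/2\le|\tau|\le2\tau_2$, $z\in[z_y(3t_0),z_y(t_0)]$ and $s=\gamma+z$. Restricting to the event that the batch has no offspring, we get for $v\le y$
\begin{align*}
h_s(v)-\Re h_{s+i\tau}(v)&=\rho\,\E\big(e^{s\mathcal A(v)}(1-\cos\tau\mathcal A(v))\big)\\
&\ge\rho\,\E\big(e^{-\rho W}(1-\cos\tau W);\ W\le v\big).
\end{align*}
The variable $W$ is non-arithmetic. Indeed, if $\P(B=b)>0$, its support contains $b$ times the support of $S$. The last expectation is continuous in $\tau$ and increases with $v$ to a positive limit. By compactness, it is bounded below by a positive constant for large $v$, uniformly in $\tau$.

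Hence $|\Lambda_y(z+i\tau)|\le Ce^{-c'y}$, by \eqref{defLambda} and Lemma~\ref{bounds}(i). Cauchy's estimate gives $|\Lambda_y'(z_1+i\tau)|\le Cy^3e^{-c'y}$ for $\tau_1\le|\tau|\le\tau_2$.

\emph{Inversion.} We use the classical smoothing argument for local limit theorems \cite[Chapter 10]{Bre}. Let $F(u)=\int\hat F(\tau)e^{i\tau u}d\tau$ be integrable, with $\hat F$ continuous and compactly supported. The three estimates give
\begin{align*}
\int F(u-x)M_y(du)&=\int\hat F(\tau)e^{-i\tau x}\Lambda_y'(z_1+i\tau)\,d\tau\\
&\longrightarrow-\hat F(0)\int e^{i\sigma\xi}H'(t_1+i\sigma)\,d\sigma=\xi\Phi(\xi)e^{-\xi t_1}\int F .
\end{align*}
For the last equality, integrate \eqref{defPhi} by parts and move $\Gamma$ to the line $\Re t=t_1$. The same estimates show that the left-hand side is bounded uniformly over all real $x$ and large $y$.

Apply this to $F(u)=F_0(u)e^{i\lambda u}$, where $\lambda\in\mathbb R$ and $F_0(u)=(\sin^2u+\sin^2(\sqrt2u))/u^2>0$. The case $\lambda=0$ shows that $\Phi(\xi)\ge0$, and that $M_y$ gives uniformly bounded mass to intervals of unit length. By L\'evy's continuity theorem, applied to the finite measures $F_0(u)M_y(x+du)$, the measures $M_y(x+du)$ converge vaguely to $\xi\Phi(\xi)e^{-\xi t_1}du$. Consequently,
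$$
xe^{s_1x-\kappa\theta y}\,\P(T(y)>x)=\int_{u>0}\frac{xe^{-s_1u}}{x+u}M_y(x+du)\longrightarrow\frac{\xi\Phi(\xi)e^{-\xi t_1}}\gamma .
$$
Since $s_1x=\gamma x+\pi^2\chi x/y^2-\xi t_1+o(1)$, Equation \eqref{eqlocal} follows.

\emph{Positivity.} The function $H$ is the product of two functions of the same kind with parameter $\kappa/2$, one with the given background and one with an empty background. Hence $\Phi$ is the convolution of their inverse transforms. Each of these is nonnegative by the above, analytic, and not identically zero, so that its zeros are isolated. Their convolution is therefore strictly positive on $(0,\infty)$.

\section{Proof of Corollary~\ref{geometric}}\label{appE}

Let $p=1-q$. The variable $W$ is exponential with rate $p$. This gives $\theta=p-r$, $\gamma=p+\rho-2r$, $\hE(W^2)=2/r$ and $\xi_1=q+r$. The density $K$ is exponential with rate $\xi_1$. Hence $\ell=1/\xi_1$, $\chi=r/\xi_1^2$, and $\beta$ is as in \eqref{geopar}. We also have $\zeta_0=r/\theta=\rho/(r-\rho)$ and $\theta(r-\rho)=r\gamma$.

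Fix a large real $t$, and let $z=z_y(t)$ and $h=h_{\gamma+z}$. For $0\le v\le y$, define $Z(v)$ by $1/Z(v)=\E\exp\int_{v-S}^vh$. Then $Z(0)=1$, $Z>q$, and
$$
Z'=-Z(h-1+Z),\qquad h=\gamma+z-\rho+\frac{r^2}{Z-q}.
$$
In terms of $\sigma=q+r-Z$, which starts from $-\theta$, these relations read
\begin{equation}\label{odesigma}
\sigma'=Z\Big(z+\frac{\sigma^2}{r-\sigma}\Big),\qquad w=z+\frac{r\sigma}{r-\sigma}.
\end{equation}
Since $w=\xi_1-Z'/Z-Z$, we obtain
\begin{equation}\label{intw}
\int_0^yw=\xi_1y-\log Z(y)-\int_{-\theta}^{\sigma(y)}\frac{(r-u)\,du}{u^2+z(r-u)} .
\end{equation}

Let $y\to\infty$ and put $\zeta=\zeta(t)=r/f(t)>0$. By Lemma~\ref{limit} and \eqref{odesigma},
$$
\sigma(y)\to\frac r{1+\zeta},\qquad Z(y)\to\frac{q+\xi_1\zeta}{1+\zeta},\qquad \zeta'(t)=\frac{q+\xi_1\zeta}{\zeta}.
$$
An elementary integration shows that the last integral in \eqref{intw} equals
$$
\pi\sqrt{\frac rz}-\frac r{\sigma(y)}-\frac r\theta-\log\frac{\sigma(y)}\theta+o(1).
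$$
Since $\pi\sqrt{r/z}=\xi_1(y+t)$, we deduce that
$$
e^{G(t)+\xi_1t}=\frac{\zeta_0\,e^{1+\zeta_0+\zeta}}{q+\xi_1\zeta}.
$$

The background jobs have independent exponential residual service times. Each of them contributes a factor $1/Z$, with $Z=Z(y)$, to the expectation in \eqref{defLambda}. The stationary number of jobs has generating function $u\mapsto(1-\rho/p)(1-qu)/(1-(\rho+q)u)$; see \cite{GQS}. This expectation, multiplied by $b_k$, therefore equals
$$
\Big(1-\frac\rho p\Big)\frac{Z-q}{Z-q-\rho}\cdot pq^{k-1}\Big(\frac Z{Z-q}\Big)^{k+1}.
$$
Passing to the limit and collecting the factors, we find
\begin{equation}\label{Hk}
b_ke^{\xi_kt}H_k(t)=\frac{(p-\rho)q^{k-1}e^{k(1+\zeta_0)}}{\theta^k(r-\rho)}\cdot\frac{e^{k\zeta}\,\zeta'(t)}{\zeta^{k-1}(\zeta-\zeta_0)} .
\end{equation}

The differential equation for $\zeta$ gives $\xi_1t=\zeta-(q/\xi_1)\log(q+\xi_1\zeta)+\mathrm{const}$. So $\zeta$ extends analytically to large $|t|$ in $\Sigma$, with $\zeta\sim\xi_1t$, and \eqref{Hk} remains valid there. In \eqref{defPhi}, translate $\Gamma$ far to the right, take $\zeta$ as the variable, and close the contour on the left, around $0$ and $\zeta_0$. The Laurent expansion at infinity gives
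$$
\frac1{2i\pi}\oint\frac{e^{k\zeta}\,d\zeta}{\zeta^{k-1}(\zeta-\zeta_0)}=\zeta_0^{1-k}\sum_{j\ge k-1}\frac{(k\zeta_0)^j}{j!}.
$$
Hence
$$
b_k\Phi_k(\xi_k)=\frac{p-\rho}{r\gamma}\Big(\frac qr\Big)^{k-1}e^{k(1+\zeta_0)}\sum_{j\ge k-1}\frac{(k\zeta_0)^j}{j!}.
$$
The corollary follows from Theorem~\ref{main}(a) and (c), with $A=\mu=1$, $\nu=0$ and $\xi_ku_k=(2\pi^2k^2r)^{1/3}$.

\end{document}
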